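# Parallel Constraints for Minimum-Correction Moment Matching: Classification, Generalization and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of the least correction that gives an ensemble $U\in\mathbb R^{m\times n}$ a prescribed second-moment matrix depends only on the old and new second moments. We ask what else can be prescribed without losing this property. For all $m\ge2$ and $n\ge1$, we classify the partitions of $\mathbb R^{m\times n}$ into closed, mutually equidistant classes that are invariant under reordering the samples and on which $U^TU$ is constant. No smoothness or moment structure is assumed. Either the classes are determined by the second moments and the mean, or they are the orbits of a finite group and fix the whole ensemble up to finitely many choices. If the mean is also prescribed and $m\ge4$, there are exactly three such partitions, except for $m=5,8,9$, where the reflection groups $H_4,E_7,E_8$ give further ones.

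We also treat constraints that need not include the second moments but are $C^2$ functions of finitely many $C^2$ moments. If their level sets are equidistant for infinitely many sample sizes, then near regular points they depend only on the mean and covariance. This follows from a Liouville theorem for finite-rank solutions of the Hamilton–Jacobi equation.

## 1 Introduction

An ensemble of samples $x_1,\dots,x_m\in\mathbb R^n$ is stored as the rows of a real matrix $U\in\mathcal M_{m\times n}$, and $P=U^TU$ is its second-moment matrix. Let $\mathcal S_P$ be the set of all ensembles with second-moment matrix $P$. Lin (2020, theorems 2.1 and 2.7) determines the smallest correction, in the Frobenius norm, that moves $U$ into another such set. Its size is given by

$$\operatorname{dist}(U,\mathcal S_{\tilde P})^2=\operatorname{tr}\big[P+\tilde P-2(P\tilde P)^{1/2}\big],\tag{1.1}$$

an expression that goes back to Dowson and Landau (1982) and Olkin and Pukelsheim (1982). The right-hand side involves $U$ only through $P$. The sets $\mathcal S_P$ therefore lie like concentric spheres, and undoing a minimum correction is again a minimum correction. The same is true when the mean is matched as well (Lin, 2020, sections 2.1 and 2.5).

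Applications often prescribe more. Scenario generation, for example, matches marginal third and fourth moments along with the correlations (Høyland et al., 2003). It is natural to ask which additional statistics, of any kind, preserve the geometry behind (1.1).

To state the question, we identify a statistic with its partition into level sets. We seek all partitions of $\mathcal M_{m\times n}$ into closed classes with three properties:

- **(P1) Parallel.** For any classes $L,L'$, the distance $\operatorname{dist}(U,L')$ is the same for all $U\in L$.
- **(P2) Refining.** $U^TU$ is constant on each class.
- **(P3) Exchangeable.** Each class is invariant under the group $S_m$ of row permutations.

We prove that for $m\ge2$ the following list is complete. Two ensembles lie in the same class exactly when:

- **(a)** they have the same $P$;
- **(b)** they have the same $P$ and the same mean, or, as a second partition, the same $P$ and the same mean up to sign;
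- **(c)** for $n=1$ only, they have the same $P$ and the same $\cos j\theta$, where $j\ge3$ is a fixed integer and $\theta$ is the angle between $U$ and $(1,\dots,1)^T$;
- **(d)** they differ by left multiplication by an element of a fixed finite group $G$ with $S_m\subset G\subset O(m)$.

Thus nothing lies between matching two moments and prescribing the ensemble up to finitely many choices.

Parallel partitions are the fibers of submetries, whose general structure is described by Kapovitch and Lytchak (2022). They need be neither smooth nor group orbits. For orbit partitions, the closest antecedent of our result is the theorem of Eaton and Perlman (1977) that an infinite, closed, irreducible group generated by reflections is the full orthogonal group. For smooth foliations, Mendes and Radeschi (2020) classify the quadratic invariants and show that they force symmetries; our lemma 2.1 is in that spirit. In optimal transport, Peyré (2025, proposition 16.32) characterizes the single moments whose gradient flows close, and Lasry et al. (2021) give sufficient conditions for reduction to several moments. These two works concern statistics that are linear in the distribution. We know of no earlier classification for arbitrary statistics.

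In section 2 we prove the classification. Its starting point is the observation in Lin (2020, eq. 2.15) that minimum corrections are not transitive. In section 3 we drop (P2) and treat smooth nonlinear functions of moments. Section 4 applies the results to higher-moment matching, and section 5 concludes. The appendices contain the supporting proofs.

## 2 Theory of Parallel Refinements

### 2.1 Parallel Systems and the Non-Transitivity of Corrections

It helps to let a partition extend over several spaces at once. A *parallel system* is an equivalence relation $\sim$ on a disjoint union of Euclidean spaces of equal dimension. We require that the origins form one class, that every class be closed in each space, and that the following transfer property hold.

> **(T)** If $x\sim x'$ and $y$ lies in the space of $x$, then the space of $x'$ contains a point $y'\sim y$ with $|x'-y'|\le|x-y|$.

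By (T), every class meets every space and equivalent points have equal norms. Moreover, the distance from $x$ to a class, measured in the space of $x$, depends only on the class of $x$. The set $X$ of classes is thus a metric space, onto which each space projects by a 1-Lipschitz map. In particular, limits of equivalent pairs are equivalent.

A partition satisfying (P1) and (P2) is a parallel system on the single space $\mathcal M_{m\times n}$. So is its restriction to any subspace that is a union of classes.

Consider such a partition. Let $U\sim U'$ have second-moment matrix $P$, and let $A$ be symmetric positive definite (SPD). By (T), some $Y\sim UA$ satisfies $\|Y-U'\|_F\le\|UA-U\|_F$. Since $Y^TY=APA$, expanding the norms gives

$$\|Y-U'\|_F^2-\|UA-U\|_F^2=2\operatorname{tr}(PA)-2\operatorname{tr}(Y^TU')=\|YA^{-1/2}-U'A^{1/2}\|_F^2 .$$

Hence $Y=U'A$, that is, $UA\sim U'A$. The same conclusion follows for products of SPD matrices and for their limits.

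Non-transitivity makes this set of matrices large. If $A,B$ are noncommuting $2\times2$ SPD matrices with polar decomposition $AB=QS$, then $Q=ABS^{-1}$ is a nontrivial rotation. Deforming $B$ to $I$ gives an arc of such rotations, whose products fill $SO(2)$. Plane rotations generate $SO(n)$, so every matrix of positive determinant is a product of SPD matrices. This fact is due to Ballantine (1968); see Abdelgalil and Georgiou (2024) for its meaning in optimal transport. Taking limits, we obtain the following.

**Lemma 2.1 (Equivariance).** *Under (P1) and (P2), $U\sim U'$ implies $UA\sim U'A$ for every $A\in\mathcal M_{n\times n}$ with $\det A\ge0$.*

We need two more tools. The first is an elementary case of the differential of a submetry (Kapovitch and Lytchak, 2022). The second is a case of the theorem that discrete submetries of manifolds are orbifold coverings (Lange, 2020). Appendix A gives direct proofs.

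**Lemma 2.2 (Slices).** *In a parallel system, let $p_1\sim p_2$ be nonzero points, possibly equal, each isolated in its class. There is a parallel system $\approx$ on the spaces $p_1^\perp,p_2^\perp$ such that, for all small $s,s'\in\mathbb R$, $\xi\in p_i^\perp$ and $\xi'\in p_j^\perp$,*

$$(1+s)p_i+\xi\sim(1+s')p_j+\xi'\iff s=s'\text{ and }\xi\approx\xi'.$$

**Lemma 2.3 (Finite classes).** *For a parallel system of $N$-dimensional spaces, the following are equivalent:*

1. *$X$ has positive $N$-dimensional Hausdorff measure.*
2. *The classes are finite in one of the spaces.*
3. *The classes are finite in each space.*

*In that case, for any $x_1\sim x_2$ there is a linear isometry $g$ from the space of $x_1$ to that of $x_2$ with $gx_1=x_2$ and $gx\sim x$ for all $x$. In particular, the classes in each space are the orbits of the finite group of all class-preserving linear isometries.*

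### 2.2 Classification of the Exchangeable Refinements

Put $p=(1,\dots,1)^T/\sqrt m$ and $Z_m=p^\perp\subset\mathbb R^m$. Then $U^Tp$ is $\sqrt m$ times the mean, and $Z_m^n$ is the space of centered ensembles. We use induction on $m$ through the following statement.

> **C(m).** For every $n$, a partition of $Z_m^n$ satisfying (P1)–(P3) either consists of the sets $\mathcal S_P\cap Z_m^n$ or has only finite classes.

For $m=2$ the sets $\mathcal S_P\cap Z_2^n$ are the orbits $\{\pm U\}$ of $S_2$, so the first alternative always holds. We now assume C(m) and consider a partition of $\mathcal M_{m\times n}$ satisfying (P1)–(P3). We will show that it is on the list, and then deduce C(m+1).

The matrices $[u,0,\dots,0]$ form a union of classes. They define the *one-column partition* of $\mathbb R^m$, for which we write $u\sim u'$. By lemma 2.1 it is invariant under positive scaling. Steps 1 and 2 show that its classes are spheres, finite sets, or level sets of $(|u|,\cos j\theta)$.

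**Step 1.** Suppose the one-column classes are not the spheres about the origin. We claim that $p$ is isolated in its class.

Choose a unit vector $q\not\sim p$ that is nearest to $p$ within its own class. By (P1), $p$ is then nearest to $q$ within the class of $p$, so

$$\langle q,y-p\rangle\le0\quad\text{for all }y\sim p.\tag{2.1}$$

If $q=-p$, this forces $y=p$. Otherwise $q$ has a nonzero component $\xi\in Z_m$. The $S_m$-orbit of $\xi$ spans $Z_m$ and sums to zero. Hence there is $\kappa>0$ with $\max_{w\in S_m}\langle w\xi,\eta\rangle\ge\kappa|\eta|$ for all $\eta\in Z_m$.

Let $y\sim p$ and $\delta=|y-p|$. Since $|y|=1$, we can write $y-p=-\tfrac12\delta^2p+\eta$ with $\eta\in Z_m$. Applying (2.1) to all permutations of $y$ gives $\kappa|\eta|\le\delta^2/2$. As $\delta^2=|\eta|^2+\delta^4/4$, the number $\delta$ cannot be small and nonzero. This proves the claim.

Lemma 2.2 now gives an exchangeable parallel partition of $Z_m$. By C(m), its classes are finite or are spheres.

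Suppose they are finite, as they always are for $m=2$. By lemmas 2.2 and 2.3, the one-column classes near $p$ are the orbits of a finite group. The quotient map is then isometric on a small ball about a nearby point with trivial stabilizer. By lemma 2.3, all one-column classes are finite.

**Step 2.** Suppose instead that $m\ge3$ and the classes of the slice are spheres. Let $L_0$ be the class of $p$.

We first show that unit vectors $a,b$ at equal positive distance from $L_0$ are equivalent. Replace them by equivalent points nearest to $p$, so that $|a-p|=|b-p|=\operatorname{dist}(a,L_0)$. For small $t>0$, lemma 2.2 gives $a_t\sim b_t$, where $a_t=p+t(a-p)$ and $b_t=p+t(b-p)$. By (T), some $a'\sim a$ has $|a'-b_t|\le(1-t)|a-p|$. Since $|a'-p|\ge|a-p|$, the triangle inequality through $b_t$ is an equality, and so $a'=b$.

Now work on the unit sphere with the angular distance $d$, for which (P1) also holds. The classes are the level sets of $\phi=d(\cdot,L_0)$. Let $\ell>0$ be the maximum of $\phi$ and put $L_1=\phi^{-1}(\ell)$. A shortest arc from $L_1$ to $L_0$ passes through every level at unit speed, so (P1) gives $d(\cdot,L_1)=\ell-\phi$.

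Write $\Sigma_t=\{\theta=t\}$ and read the index of $L_i$ modulo 2. We claim that

$$i\ell<\pi\text{ and }\Sigma_{i\ell}\subset L_i\quad\Longrightarrow\quad(i+1)\ell\le\pi\text{ and }\Sigma_{(i+1)\ell}\subset L_{i+1}.\tag{2.2}$$

For $i=0$, take $w\ne p$ close to $p$ on any meridian, so that $\phi(w)=\theta(w)$. A nearest point $q\in L_1$ has $d(w,q)=\ell-\theta(w)$ and $\theta(q)\ge\ell$. Therefore $q$ lies on that meridian at $\theta=\ell$.

For $i\ge1$, fix $z\in\Sigma_{i\ell}$ and let $w\to z$ with $\theta(w)>i\ell$. Choose $q_w\in L_{i+1}$ with $d(w,q_w)\le\ell$. The open ball of radius $\ell$ about $q_w$ is connected, misses $\Sigma_{i\ell}$, and has $w$ in its closure. It therefore lies in $\{\theta>i\ell\}$, and $\theta(q_w)\ge(i+1)\ell$. A limit point $q\in L_{i+1}$ satisfies the same inequality and $d(z,q)\le\ell$. Hence $q$ lies on the meridian through $z$ at $\theta=(i+1)\ell$. This proves (2.2).

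It follows that $\pi=j\ell$ for an integer $j\ge1$. Along each meridian, the 1-Lipschitz function $\phi$ equals $0$ and $\ell$ alternately at the multiples of $\ell$. So $\phi$ is a triangle wave in $\theta$, and the one-column classes are the level sets of $(|u|,\cos j\theta)$.

This settles $n=1$, where $j=1,2$ give (b). From now on $n\ge2$. Lemma 2.1, applied with matrices of rank at most one, gives

$$U\sim U'\Rightarrow Uw\sim U'w,\qquad u\sim u'\Rightarrow uw^T\sim u'w^T\qquad(w\in\mathbb R^n).\tag{2.3}$$

Steps 3–5 treat the three possible one-column partitions.

**Step 3.** Suppose the one-column classes are finite. By (2.3), all classes are finite. By lemma 2.3, they are the orbits of the group of class-preserving linear isometries of $\mathcal M_{m\times n}$.

Such an isometry preserves the quadratic form $\operatorname{tr}(UAU^T)$ for each symmetric $A$, so it commutes with $U\mapsto UA$. Symmetric matrices generate the algebra $\mathcal M_{n\times n}$. Hence the isometry has the form $U\mapsto gU$ with $g\in O(m)$. The group contains $S_m$ by (P3), and we are in case (d).

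**Step 4.** Suppose the one-column classes are spheres. For each unit vector $u$, let $E_u=(u^\perp)^{n-1}$. For $Y\in E_u$ and $Y'\in E_{u'}$, write $Y\approx Y'$ if $[u,Y]\sim[u',Y']$.

This is a parallel system on the spaces $E_u$; only (T) needs proof. Let $Y\approx Y'$ and $W\in E_u$. By lemma 2.1, $[tu,Y]\sim[tu',Y']$ for every $t>0$. So there is $[tu_t,W_t]\sim[tu,W]$ with

$$t^2|u_t-u'|^2+\|W_t-Y'\|_F^2\le\|W-Y\|_F^2 .$$

Lemma 2.1 also gives $[u_t,W_t]\sim[u,W]$. Letting $t\to\infty$ along a subsequence yields $[u',W']\sim[u,W]$ with $\|W'-Y'\|_F\le\|W-Y\|_F$. By (P2), $W'\in E_{u'}$, as required.

On $E_p=Z_m^{n-1}$, the relation $\approx$ satisfies (P1)–(P3). We show that for $m\ge3$ its classes cannot all be finite. Suppose they are, and restrict to matrices whose columns after the second vanish. Lemma 2.3 then applies to the system of spaces $u^\perp$.

Let $\alpha=(e_1-e_2)/\sqrt2$, so that the reflection $s_\alpha$ along $\alpha$ is a transposition. Take any unit vector $v\in Z_m$. Every class meets $\alpha^\perp$, so $[v,-p]\sim[\alpha,-u]$ for some unit vector $u\perp\alpha$. Rotating the two columns, which lemma 2.1 allows, gives

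$$[p,v]\sim[u,\alpha].$$

By lemma 2.3 there is a class-preserving linear isometry $g:u^\perp\to Z_m$ with $g\alpha=v$. The transposition $s_\alpha$ fixes $u$, so it preserves each class in $u^\perp$. Hence $s_v=gs_\alpha g^{-1}$ preserves each class in $Z_m$. Since $v$ was arbitrary, these classes are spheres. This contradicts finiteness, because $\dim Z_m\ge2$.

By C(m), therefore, the classes in $E_p$ are determined by their second moments. For $m=2$ this holds automatically.

Now let $U,U'\in\mathcal S_P$ with $P\neq0$. Choose $A$ with $\det A>0$ such that $UA=[u,Y]$ with $|u|=1$ and $Y\in E_u$. Then $U'A=[u',Y']$ has the same form, and $Y'^TY'=Y^TY$. Both $Y$ and $Y'$ are equivalent to points of $E_p$, and those points have equal second moments. Thus $UA\sim U'A$, and so $U\sim U'$. This is case (a).

**Step 5.** Suppose $m\ge3$ and the one-column classes are the level sets of $(|u|,\cos j\theta)$. We first show that $j\le2$.

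Take orthonormal $u,v\in Z_m$ and any $u'\sim u$. Apply (T) to $[u,0]\sim[u',0]$ and the point $[u,v]$, with any further columns zero. By (P2), the resulting point has the form $[u',v']$. By (2.3), $u'\cos t+v'\sin t$ is equivalent to a unit vector of $Z_m$ for every $t$. Its inner product with $p$ therefore takes finitely many values, so it vanishes identically. In particular $u'\in Z_m$.

Thus $\theta=\pi/2$ is the only solution of $\cos j\theta=\cos(j\pi/2)$ in $[0,\pi]$. But $\pi/6$ is a solution for $j=3$, and $\pi/2-2\pi/j$ is one for $j\ge4$. Hence $j\le2$.

By (2.3), the vector $a=U^Tp$ is constant on classes if $j=1$, and constant up to sign if $j=2$. So $Z_m^n$ is a union of classes. Some of them are infinite, so by C(m) they are the sets $\mathcal S_P\cap Z_m^n$.

Write $U=Y+pa^T$ with $Y\in Z_m^n$ and $a\ne0$, and let $\mathcal S$ be the class of $Y$. For any $Y'\in\mathcal S$, (T) gives a point equivalent to $U$ within distance $|a|$ of $Y'$. That point must be $Y'+pa^T$ or $Y'-pa^T$. If $j=1$, the sign is plus, and we have the first partition in (b).

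If $j=2$, the closed, $S_m$-invariant sets

$$\mathcal S^\pm=\{Y'\in\mathcal S:\ Y'\pm pa^T\sim U\}$$

cover $\mathcal S$. The set $\mathcal S^+$ contains $Y$. The set $\mathcal S^-$ is nonempty too: (2.3) gives $pa^T\sim-pa^T$, so some point equivalent to $U$ lies within $\|Y\|_F$ of $-pa^T$, and it must carry the minus sign.

Now $\mathcal S$ is an orbit of $O(Z_m)$. It is either connected or has two components exchanged by a transposition. Hence some $Y_0$ lies in $\mathcal S^+\cap\mathcal S^-$. Every class with the data $(U^TU,\pm a)$ contains one of the points $Y_0\pm pa^T$, so there is only one such class. This is the second partition in (b).

**Step 6.** It remains to deduce C(m+1). As an orthogonal representation of $S_m$, the space $Z_{m+1}$ is isomorphic to $\mathbb R^m=\mathbb Rp\oplus Z_m$. Steps 1–5 therefore apply to an exchangeable parallel refinement on $Z_{m+1}^n$.

In the case of steps 2 and 5, $p$ is isolated in its one-column class, and that class has no isolated points other than $\pm p$. But $S_{m+1}$ preserves the class and moves $p$ to a point other than $\pm p$. So only (a) and (d) can occur, which is C(m+1).

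Conversely, the partitions (a), (b) and (d) consist of the orbits of compact groups of isometries, so they are parallel. For (c), send $u$ to $\zeta(u)=|u|e^{\mathrm i\theta}$ in the closed upper half-plane. Then $\operatorname{dist}(u,\zeta^{-1}(z))=|\zeta(u)-z|$. Each class is the preimage of an orbit of the dihedral group generated by conjugation and rotation through $2\pi/j$. The distance from $\zeta(u)$ to such an orbit is attained in the upper half-plane and depends only on the orbit of $\zeta(u)$. We have proved the following.

**Theorem 2.4 (Exchangeable parallel refinements).** *Let $m\ge2$ and $n\ge1$. A partition of $\mathcal M_{m\times n}$ into closed classes satisfies (P1)–(P3) if and only if it is one of (a)–(d). In particular, either every class is finite, or any two ensembles with the same mean and second moments lie in the same class.*

### 2.3 The Special Case of a Prescribed Mean

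In ensemble filtering, the mean is matched along with the covariance. The finite groups can then be listed.

**Corollary 2.5 (Refinements of mean and covariance).** *Let $m\ge4$. The partitions into closed classes that satisfy (P1)–(P3) and keep the mean constant are those that record:*

1. *the mean and covariance;*
2. *the unordered samples, up to point reflection through their mean;*
3. *the unordered samples;*
4. *for $m=5,8,9$ only, the orbit under a reflection group of type $H_4,E_7,E_8$, respectively, that acts on $Z_m$ and contains $S_m$.*

*Proof.* By theorem 2.4, we need only find the finite groups $G$ with $S_m\subset G\subset O(Z_m)$. The reflections in $G$ generate an irreducible group $R$ of rank $m-1$ that contains $S_m$, which has type $A_{m-1}$. Since $G$ normalizes $R$, it is generated by $R$ and symmetries of its Coxeter diagram.

We use the classification of reflection subgroups (Douglass et al., 2013). For $N\ge3$, the proper inclusions of $A_N$ as a reflection subgroup of an irreducible finite reflection group of rank $N$ are exactly

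$$A_3\subset B_3,\qquad A_4\subset H_4,\qquad A_7\subset E_7,\qquad A_8\subset E_8 .$$

The four larger diagrams have no symmetries. The group of type $B_3$ is $\{\pm I\}\times S_4$. For $R=S_m$, the one nontrivial diagram symmetry adjoins $-I$. ∎

The last two exceptions have a simple description. Split the samples into two groups. Reflect both group means through the overall mean, keeping the deviations within each group. The splits $4+4$ of eight samples, together with the permutations, generate $E_7$. The splits $3+6$ of nine samples likewise generate $E_8$.

### 2.4 Complications due to Weaker Hypotheses

**Remark 1.** Without (P3), the orbits of any closed subgroup of $O(m)$ qualify. So do the fibers of the octonionic Hopf map $[u,v]\mapsto(|u|^2,|v|^2,u\bar v)$ on $\mathcal M_{8\times2}$, which form a Clifford foliation (Mendes and Radeschi, 2020).

**Remark 2.** Without (P2), there are many nonsmooth examples. Let $K\subset Z_m^n$ be any nonempty, permutation-invariant, compact convex set. The level sets of $\operatorname{dist}(\cdot,K)$ are parallel, because every point lies on a ray normal to $K$. For a point of $K$ itself, one moves the mean.

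**Remark 3.** Finiteness of $m$ matters. Kloeckner (2010) constructs a flow of isometries of the quadratic Wasserstein space over $\mathbb R$ that preserves mean and variance. Its orbit closures are parallel, and one of them consists of all two-point laws with mean $0$ and variance $1$. This class is infinite but is not determined by two moments.

## 3 Generalization to Constraints without the Second Moments

Remark 2 shows that some regularity is needed once (P2) is dropped. We consider smooth nonlinear functions of finitely many moments, such as skewness, cumulants, or correlations between features.

Let $F=(f_1,\dots,f_d)\in C^2(\mathbb R^n;\mathbb R^d)$, where $1,f_1,\dots,f_d$ are linearly independent with span $V$. Let $\Phi$ be a $C^2$ map from an open subset of $\mathbb R^d$ to $\mathbb R^k$. Put

$$y(U)=\frac1m\sum_{i=1}^mF(x_i),\qquad S(U)=\Phi(y(U)).$$

Call an ensemble $U$ *regular* if the derivative of $y$ at $U$ is onto. Equivalently, only the constants in $V$ have zero gradient at every row of $U$. Call a point $y_0$ *regular* if it is the moment vector of a regular ensemble and $D\Phi(y_0)$ is onto. Regular points form an open set.

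**Theorem 3.1 (Nonlinear moment statistics).** *Suppose that, for infinitely many $m$, the distance from $U\in\mathcal M_{m\times n}$ to $\{S=s\}$ depends only on $S(U)$ and $s$. Then every regular point has a neighborhood such that, for $y(U)$ in that neighborhood, $S(U)$ is a function of the sample mean and covariance.*

*Proof.* Call the sample sizes in the hypothesis admissible. For $\lambda\in\mathbb R^k$, put $u_{y,\lambda}=\lambda^TD\Phi(y)F\in V$. Wherever $DS$ is onto,

$$\operatorname{dist}\big(U,\{S=S(U)+t\eta\}\big)^2=t^2\,\eta^T(DS\,DS^T)^{-1}\eta+o(t^2).$$

So for admissible $m$, the matrix $DS\,DS^T$ depends only on $S(U)$ at such points. This means that

$$\frac1{2m}\sum_i|\nabla u_{y(U),\lambda}(x_i)|^2=H(S(U),\lambda)\tag{3.1}$$

for some function $H$. Using a local section of $S$, we see that $H$ is $C^1$.

We first show that $|\nabla u|^2\in V$ when $u=u_{y_0,\lambda}$ and $y_0$ is regular. Let $U_0$ be a regular ensemble of size $m_0$ with moment vector $y_0$, and fix $x\in\mathbb R^n$. Write each large admissible $m$ as $qm_0+r$ with $1\le r\le m_0$. By regularity, there are ensembles $U_m\to U_0$ such that $q$ copies of $U_m$ together with $r$ copies of $x$ have moment vector exactly $y_0$.

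This combined ensemble is regular. By (3.1), $\sum_i|\nabla u(x_i)|^2$ is constant near it on $\{y=y_0\}$. The Lagrange multiplier rule gives $h_m\in V$ such that $\nabla(|\nabla u|^2-h_m)$ vanishes at $x$ and at the rows of $U_m$. Since $U_0$ is regular, $h_m$ converges modulo constants to some $h\in V$ that is determined by the rows of $U_0$, independently of $x$. Thus $\nabla(|\nabla u|^2-h)$ vanishes at every $x$, and $|\nabla u|^2\in V$.

Next we construct a Hamilton–Jacobi solution in $V$, by the usual computation for horizontal geodesics of a Riemannian submersion. Start from one of the combined ensembles and any $\lambda$. By Peano's theorem, the system

$$\dot x_i=\nabla u(x_i),\qquad\dot\lambda=-\partial_sH(S(U),\lambda),\qquad u=u_{y(U),\lambda},$$

has a solution for short times. Along it, $\dot y_\beta=\frac1m\sum_i\nabla f_\beta(x_i)\cdot\nabla u(x_i)$ and

$$\dot u=-\partial_sH^TD\Phi\,F+\sum_{\beta,\gamma}\partial_\beta\partial_\gamma(\lambda^T\Phi)\,\dot y_\beta f_\gamma .$$

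Differentiating (3.1) with respect to $x_j$ therefore gives

$$\nabla\big(\dot u+\tfrac12|\nabla u|^2\big)(x_j)=0,\qquad j=1,\dots,m.$$

The function in parentheses lies in $V$ by the first part. The ensemble is regular, so this function is constant in $x$. After subtracting a function of time from $u$, we have $\dot u+\frac12|\nabla u|^2=0$.

By theorem B.1, $u_{y_0,\lambda}$ is a polynomial of degree at most two. Choose the $f_\beta$ so that $1,f_1,\dots,f_{d'}$ span the polynomials of degree at most two in $V$. Then $\partial_\beta\Phi=0$ for $\beta>d'$ at every regular point. On a ball of regular points, $\Phi$ thus depends only on moments of degree at most two. ∎

## 4 Application to Higher-Moment Matching of Ensembles

Theorem 2.4 reduces the question of a cost formula like (1.1) to a count of the constraints.

**Corollary 4.1 (Counting constraints).** *Let $m\ge2$, and let $S:\mathcal M_{m\times n}\to\mathbb R^k$ be continuous and invariant under row permutations, with*

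$$k<mn-\tfrac12n(n+1).$$

*If the level sets of $U\mapsto(U^TU,S(U))$ are parallel, then $S$ is a function of $U^TU$ and the mean.*

*Proof.* Otherwise we are in case (d). The map is then injective near a point with trivial stabilizer. By invariance of domain, $k+\frac12n(n+1)\ge mn$. ∎

For $n=1$ the bound is sharp, since the $m-1$ power sums of degrees $1,3,4,\dots,m$, together with $U^TU$, determine the unordered samples.

In scenario generation, $S$ consists of the means and the marginal third and fourth moments, so $k=3n$. Whenever $m>(n+7)/2$, there are therefore two ensembles that agree in all matched statistics but need corrections of different sizes to reach the same target. No formula in the old and new statistics alone can give the cost. The same count applies to sample quantiles and extremes.

Theorem 3.1 covers constraints imposed without the variance. For skewness alone, $D\Phi(y)F$ is a cubic polynomial. Its level sets can therefore be parallel for at most finitely many sample sizes.

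## 5 Conclusions

We have classified, at every sample size $m\ge2$, the closed exchangeable constraints that refine second-moment matching and keep its parallel geometry. Unless they fix the ensemble up to a finite group, they add only information about the mean. For smooth functions of finitely many moments that are parallel at infinitely many sample sizes, a similar conclusion holds near regular points even when the second moments are not prescribed.

Two problems are left open: classifying arbitrary exchangeable constraints that omit the second moments, and classifying the parallel refinements of the mean–covariance classes in Wasserstein space. Remarks 2 and 3 show that both have further examples.

## Appendix A: Slices and Finite Classes

*Proof of lemma 2.2.* Choose $r>0$ so that, for each $i$, no other point of the class lies within $8r$ of $p_i$. If $x=(1+s)p_i+\xi$ is within $4r$ of $p_i$, its distance to that class is $|x-p_i|$. Two equivalent points of this kind share both this distance and their norm. Hence they share $s$ and $|\xi|$.

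Suppose $(1+s)p_i+\xi\sim(1+s)p_j+\xi'$, with both points within $r$ of their centers. Apply (T) to a point $y=(1+\tilde s)p_i+t\xi$ within $r$ of $p_i$, where $t\ge0$. The resulting $y'$ is within $3r$ of $p_j$. So $y'=(1+\tilde s)p_j+\eta$, with $|\eta|=t|\xi'|$ and $|\eta-\xi'|\le|1-t|\,|\xi'|$. This forces $\eta=t\xi'$.

Near the centers, equivalence is thus unaffected by changing $s$ or by rescaling $\xi$ and $\xi'$ together. Define $\xi\approx\xi'$ to mean $p_i+t\xi\sim p_j+t\xi'$ for all small $t>0$. Closedness and (T) are inherited after scaling down. ∎

*Proof of lemma 2.3.* Assume 1. Some closed ball $B\subset X$ of radius $\rho$ about the class of the origins has measure $\mathcal H^N(B)>0$. Work in any one of the spaces, and fix a class $L$. For $q\in L$, put

$$C_q=\{x:\ |x|\le\rho,\ |x-q|=\operatorname{dist}(x,L)\}.$$

In each class belonging to $B$, a point nearest to $q$ lies in $C_q$. So $C_q$ projects onto $B$ and has volume at least $\mathcal H^N(B)$. Two distinct cells overlap only in a hyperplane, and all cells lie in one ball. Hence $L$ is finite, which is 3.

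Assuming 3, we construct $g$ by induction on $N$. It suffices to treat $x_1\ne0$.

For $N=1$, let $g$ be the linear map with $gx_1=x_2$. Every class meets both spaces. So if $-x_1\not\sim-x_2$, then $-x_1\sim x_2\sim x_1\sim-x_2$, a contradiction. Property (T) shows that positive scaling preserves equivalence, so $gx\sim x$ for all $x$.

For $N\ge2$, apply the induction hypothesis to the slices at $x_1,x_2$, and extend the resulting map by $x_1\mapsto x_2$. This gives a linear isometry $g$ with $gx\sim x$ near $x_1$. Let $\Omega$ be the interior of $\{x\ne0:gx\sim x\}$, and let $y\ne0$ lie in its closure. Then $gy\sim y$.

Consider the slices at $y$ and $gy$. There are only finitely many class-preserving linear isometries $h:y^\perp\to(gy)^\perp$, since each basis vector has finitely many possible images. By induction, every equivalent pair is related by one of them. On a nonempty open subset of $y^\perp$ we have $g\xi\approx\xi$, so this subset is covered by the finitely many subspaces $\{g\xi=h\xi\}$. Hence $g$ agrees with some $h$ on all of $y^\perp$, and $y\in\Omega$. The complement of the origin is connected, so $gx\sim x$ everywhere.

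Finally, assume 2. The part just proved, applied to that one space, shows that its classes are the orbits of a finite group. The quotient map is isometric near a point with trivial stabilizer, which gives 1. Clearly 3 implies 2. ∎

## Appendix B: Finite-Rank Solutions of the Hamilton–Jacobi Equation

**Theorem B.1 (Liouville theorem).** *Let $V\subset C^2(\mathbb R^n)$ be finite-dimensional. Let $t\mapsto u(t,\cdot)\in V$ be a $C^1$ curve on an open interval that satisfies $\partial_tu+\frac12|\nabla u|^2=0$. Then each $u(t,\cdot)$ is a polynomial of degree at most two.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $\Pi$ be a linear projection onto $V$ from the finite-dimensional space spanned by $V$ and the products $\nabla f\cdot\nabla g$ with $f,g\in V$. Then $u$ solves the quadratic ODE $\dot u=-\frac12\Pi|\nabla u|^2$, so it extends analytically to a maximal interval $(T_-,T_+)$. By analyticity, $(I-\Pi)|\nabla u|^2$ vanishes throughout this interval, so the Hamilton–Jacobi equation persists.

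The characteristics $\dot x=\nabla u$ are straight lines of constant speed. Along any path, $\frac d{dt}u\le\frac12|\dot x|^2$, with equality on characteristics. This gives the Hopf–Lax inequality

$$u(t',x')-u(t,x)\le\frac{|x'-x|^2}{2(t'-t)}\qquad(t<t'),\tag{B.1}$$

again with equality on characteristics. Consequently

$$-\frac{I}{T_+-t}\preceq D^2u(t,\cdot)\preceq\frac{I}{t-T_-}.\tag{B.2}$$

If both endpoints are infinite, $u$ is affine in $x$. Otherwise, replacing $u$ by $-u(-t,\cdot)$ if necessary, we may assume $T=T_+<\infty$.

Each characteristic $\gamma$ has an endpoint $z_\gamma$ at time $T$, and $u$ tends to a finite limit $c_\gamma$ along it. Let $K$ be the closure of the set of endpoints, and put $w_t=-(T-t)u(t,\cdot)$. By (B.1),

$$w_t(x)\le-(T-t)c_\gamma+\tfrac12|x-z_\gamma|^2,$$

with equality for the characteristic through $(t,x)$. For fixed $t_0<t$, (B.1) also gives

$$c_\gamma\le u(t_0,x)+\frac{|x-z_\gamma|^2}{2(T-t_0)}.$$

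The first inequality bounds $\limsup w_t(x)$ from above. Its equality case, combined with the second, bounds $\liminf w_t(x)$ from below. Together they give

$$w_t\to w=\tfrac12\operatorname{dist}(\cdot,K)^2\quad\text{pointwise as }t\to T.$$

As $V$ is finite-dimensional, the convergence takes place in $V$, so $w\in C^2$. By (B.2), $w$ is convex, and hence so is $K$. The ODE satisfies $\|\dot u\|\le C\|u\|^2$ and blows up at $T$, so $(T-t)\|u\|\ge1/C$. Thus $w\ne0$ and $K\ne\mathbb R^n$.

Suppose $K$ has a relative boundary point $z$. Choose a unit outer normal $\nu$ at $z$ that is parallel to the affine hull of $K$. Then $w(z+s\nu)=s^2/2$ for $s\ge0$, so $\nu^TD^2w(z)\nu=1$. But $\nu^TD^2w\,\nu=0$ on the relative interior of $K$, which contradicts continuity. So $K$ is a proper affine subspace.

Choose Euclidean coordinates $x=(x',x'')$ with $K=\{x'=0\}$. Every endpoint $x+(T-t)\nabla u(t,x)$ lies in $K$. Hence $\nabla_{x'}u=-x'/(T-t)$, and

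$$u(t,x)=-\frac{|x'|^2}{2(T-t)}+u(t,0,x'').$$

The last term satisfies the hypotheses of the theorem in fewer variables, which completes the induction. ∎
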